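\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Honey-X Deception in Zero-Sum Games: Within One Budget of Optimal in Polynomial Time, with a Matching Hardness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the Honey-X deception problem of Gould and Vamvoudakis can be approximated. A deceiver alters each column of a zero-sum payoff matrix by at most $\Delta$ in the $1$-norm, and a victim plays a security policy of the altered game, with ties resolved in the deceiver's favor. The existing efficient method guarantees only feasibility in the limit, and it can miss the optimum by $2\Delta$. We give a polynomial-time algorithm whose output is exactly feasible and within $\Delta$ of optimal. We then prove that error $(1-\varepsilon)\Delta$ is NP-hard to achieve for every fixed $\varepsilon>0$. If the victim's response may be suboptimal by a fixed fraction of the payoff range, we attain the optimal outcome in quasi-polynomial time. For a small enough fraction, this running time is nearly the best possible under the Exponential Time Hypothesis.
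\end{abstract}

\begin{IEEEkeywords}
Game Theory, Deception, Approximation Algorithms, Computational Complexity
\end{IEEEkeywords}

\section{Introduction}

A defender who controls what an attacker sees can also influence what the attacker does. Honeypots and disguised assets work in this way: they change the apparent rewards while the real rewards stay fixed. Gould and Vamvoudakis~\cite{gv} model such \emph{Honey-X} deception as a bounded perturbation of a zero-sum matrix game. For a defender with many actions, the practical question is how much of the benefit of deception can be obtained by an efficient computation.

\paragraph*{Related Work}
Two methods for the deceiver's bi-level program are given in~\cite{gv}. The first solves an exact bilinear reformulation by branch-and-bound~\cite[Theorem 2]{gv}. The second is a binary search whose output approaches a feasible point as its tolerance vanishes~\cite[Theorem 3]{gv}. The quality of that point is assessed by experiment. An extension to quantum games~\cite{reppas} also leads to a bilinear program. We know of no earlier approximation guarantee or hardness theorem for this model.

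A neighboring literature modifies payoffs to install a prescribed equilibrium~\cite{wu,han}, or optimizes the payoffs of a security game under a budget~\cite{shi}. NP-hardness is known for deciding possible equilibrium actions in incompletely specified games~\cite{brill}, for the outcome range of an interval linear program (LP)~\cite{mohammadi}, and for LPs with a parametric constraint matrix~\cite{boveroux}. These results concern other perturbation sets and objectives. In the Honey-X model, every entry may be altered, and the deceiver's objective is determined by the same matrix that he perturbs.

Our quasi-polynomial bounds parallel those for signaling in zero-sum games~\cite{cheng,rubsig,bhaskar} and use several established tools. The upper bound samples a mixed strategy as in~\cite{althofer,lmm}. The lower bound starts from the PCP of Moshkovitz and Raz~\cite{mr} and uses birthday repetition~\cite{aim} in the partition form of~\cite{bpr,rubcom}. Enforcing marginals through exponentially many opposing actions goes back to~\cite{althofer} and is also used in~\cite{bpr}.

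\paragraph*{Contributions}
Let $\Delta$ be the budget, and let $I^\star\in[0,2\Delta]$ be the deceiver's optimal improvement over honest play, under the optimistic tie-breaking of~\cite{gv}. We strengthen~\cite[Theorem 3]{gv} as follows.
\begin{itemize}
\item For a game with $m$ rows, $2(m+1)^2$ LPs produce an exactly feasible point with improvement at least $I^\star-\Delta$. This point is never worse than the limit of the binary search (Theorem~\ref{thm:poly}).
\item Unless $\mathrm P=\mathrm{NP}$, this guarantee is optimal at every level. For each $c\in(0,2)$, the largest multiple of $\Delta$ that can be guaranteed in polynomial time on games with $I^\star\ge c\Delta$ is exactly $\max\{c-1,0\}\Delta$ (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}).
\item If the victim has a rationality tolerance $\delta$, as she does in the binary search, we attain improvement at least $I^\star$. The running time is quasi-polynomial when $\delta$ is a fixed fraction of the payoff range, and accumulation points as $\delta\to0$ are globally optimal (Theorem~\ref{thm:qp}). Under the Exponential Time Hypothesis (ETH), the dependence on the size of the game is nearly optimal for a small enough fraction.
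\end{itemize}

\paragraph*{Structure}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} develops the two algorithms and then the lower bounds. Section~\ref{sec:ex} works through two small games, and Section~\ref{sec:con} concludes.

\paragraph*{Notation}
We write $\Delta(z)$ for the probability simplex in $\R^z$, $e_i$ for a standard basis vector, and $1_z$ for the all-ones vector. An inequality between a vector and a scalar applies to every component. For a matrix, $\norm{D}_1=\max_j\sum_i|D_{ij}|$, so that $\norm{Dy}_1\le\norm D_1\norm y_1$. Inputs to algorithms are rational and encoded in binary.

\section{Preliminaries and Problem Formulation}
\label{sec:model}

\subsection{Zero-Sum Games}

In a game $G\in\R^{m\times n}$, the row player (he) picks $x\in\Delta(m)$ and pays $x^\top Gy$ to the column player (she), who picks $y\in\Delta(n)$. By the minimax theorem, the game has value
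\[
v_G=\max_{y\in\Delta(n)}\min_i\,(Gy)_i=\min_{\omega\in\Delta(m)}\max_j\,(G^\top\omega)_j .
\]
The optimizers are called \emph{security policies}. Any two such policies $y$ and $\omega$ satisfy complementary slackness: $(Gy)_i=v_G$ whenever $\omega_i>0$. Also, $|v_{G+D}-v_G|\le\norm D_1$ for every $D$.

\begin{definition}[Victim Responses]
For $\delta\ge0$, let $\Phi^\delta(G):=\{y\in\Delta(n)\mid Gy\ge v_G-\delta\}$. We write $\Phi(G):=\Phi^0(G)$ for the column player's security policies.
\end{definition}

\subsection{Problem Formulation}

Fix a budget $\Delta>0$ and let $\cD:=\{D\in\R^{m\times n}\mid\norm D_1\le\Delta\}$. The deceiver is the row player. He announces $G+D$ for some $D\in\cD$, the victim chooses $y\in\Phi(G+D)$, and payments follow $G$. The program of~\cite{gv} is
\begin{equation}
\label{eq:blp}
\min_{x\in\Delta(m),\,D\in\cD,\,y\in\Delta(n)}x^\top Gy\quad\text{s.t.}\quad y\in\Phi(G+D).
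\end{equation}
Its feasible set is compact, so the minimum is attained. Given $y$, the best $x$ is a pure best response. We therefore describe a feasible point by the pair $(D,y)$ and measure it by its \emph{improvement}
\[
I(y):=v_G-\min_i\,(Gy)_i\ \ge 0.
\]
Let $I^\star$ be the largest improvement of a feasible pair. The optimal value of~\eqref{eq:blp} is then $v_G-I^\star$.

\section{Deceptive Strategy Derivation}
\label{sec:main}

Section~\ref{sub:poly} shows that a short list of deceptions always contains one within $\Delta$ of optimal. Section~\ref{sub:qp} closes the remaining gap in quasi-polynomial time after a small relaxation. Section~\ref{sub:hard} proves matching lower bounds for both results.

\subsection{Polynomial-Time Deception Derivation}
\label{sub:poly}

For each row $k$, let $\mu_k:=\max_jG_{kj}$. Define two matrices in $\cD$ that vanish outside row $k$:
\begin{equation}
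\label{eq:cands}
L^k_{kj}:=-\Delta,\qquad F^k_{kj}:=\min\{\Delta,\ \mu_k-\Delta-G_{kj}\}.
\end{equation}
The first \emph{lowers} row $k$. The second \emph{flattens} it to the level $\mu_k-\Delta$, as far as the budget permits. We begin by comparing an arbitrary deception with a lowering.

\begin{lemma}
\label{lem:heavy}
Let $D\in\cD$, let $\omega$ be a row security policy of $G+D$, and let $\omega_k$ be a largest component of $\omega$. Then
\[
v_{G+D}\ge v_{G+L^k}\qquad\text{and}\qquad v_{G+D}\ge v_G-\omega_k\Delta .
\]
Moreover, $I(y)\le(1+\omega_k)\Delta$ for all $y\in\Phi(G+D)$. In particular, $I^\star\le2\Delta$.
\end{lemma}

\begin{proof}
For each $j$ we have $\omega^\top De_j\ge-\omega_k\Delta=\omega^\top L^ke_j$. Hence
\[
v_{G+D}=\max_j\omega^\top(G+D)e_j\ \ge\ \max_j\omega^\top(G+L^k)e_j=\max_j\omega^\top Ge_j-\omega_k\Delta,
\]
which gives both bounds on $v_{G+D}$. The bound on $I(y)$ follows from $Gy\ge v_{G+D}-\Delta$.
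\end{proof}

We also keep the deception that the binary search of~\cite{gv} approaches. It can be computed directly from the LP
\begin{equation}
\label{eq:vstar}
v^\star:=\max\{v\mid Gy+d\ge v,\ \norm d_1\le\Delta,\ y\in\Delta(n)\}.
\end{equation}
Among the optimal solutions, let $(y^0,d^0)$ minimize $\min_i(Gy)_i$, which takes $m$ further LPs. Put $D^0:=d^01_n^\top$. Since $\norm{Dy}_1\le\Delta$ for $D\in\cD$, no admissible game has value above $v^\star$. Thus $y^0\in\Phi(G+D^0)$, as observed in~\cite[Lemma 3]{gv}. The number $I(y^0)$ is the improvement of the limiting solution identified in the proof of~\cite[Theorem 3]{gv}.

\begin{algorithm}[ht]
\caption{Deception Within One Budget of Optimal}
\label{alg:poly}
\begin{algorithmic}[1]
\State Compute $D^0$ from~\eqref{eq:vstar}
\For{$D\in\{D^0,L^1,\dots,L^m,F^1,\dots,F^m\}$}
\State Compute $v_{G+D}$
\State For each row $i$, minimize $(Gy)_i$ over $y\in\Phi(G+D)$
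\EndFor
\State \Return the triple $(e_i,D,y)$ with the smallest value of $(Gy)_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:poly}
For every $G\in\R^{m\times n}$ and $\Delta>0$, Algorithm~\ref{alg:poly} solves $2(m+1)^2$ LPs of polynomial size and returns a feasible point of~\eqref{eq:blp} with improvement at least
\[
\max\{I^\star-\Delta,\ I(y^0)\}.
\]
\end{theorem}

\begin{proof}
Feasibility, the number of LPs, and the bound $I(y^0)$ hold by construction. For the other bound, shift and scale the payoffs so that $v_G=0$ and $\Delta=1$. Let $a\ge0$ be the improvement returned. Then
\begin{equation}
\label{eq:a}
G\tilde y\ge-a\qquad\text{for every $k$ and every }\tilde y\in\Phi(G+L^k)\cup\Phi(G+F^k).
\end{equation}
Fix any feasible pair $(D,y)$ and any row $i$. Write $G':=G+D$ and $u:=-v_{G'}$. We must show that $(Gy)_i\ge-1-a$. Since $G'y\ge-u$, it suffices to prove
\begin{equation}
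\label{eq:goal}
(Dy)_i\le1-(u-a).
\end{equation}
This is immediate if $u\le a$, so assume $u>a$. Choose $\omega$ and $k$ as in Lemma~\ref{lem:heavy}, and set
\[
w:=\mu_k-1,\qquad J:=\{j\mid G_{kj}+1\ge w\}.
\]

\emph{Step 1: $w\le-u$.} Take $\bar y\in\Phi(G+L^k)$. By~\eqref{eq:a} and Lemma~\ref{lem:heavy}, every row $l\ne k$ satisfies
\[
((G+L^k)\bar y)_l\ge-a>-u\ge v_{G+L^k}.
\]
By complementary slackness, $e_k$ is a row security policy of $G+L^k$. Therefore $w=v_{G+L^k}\le-u$. It also follows that $\bar y$ is supported on columns with $G_{kj}=\mu_k$, all of which belong to $J$.

\emph{Step 2: $G_{lj}\ge-a$ for all rows $l$ and all $j\in J$.} Suppose that some column $j\in J$ violates this. The continuous function $\tilde y\mapsto\min_l(G\tilde y)_l$ is at least $-a$ at $\bar y$ and is below $-a$ at $e_j$. Since $w<-a$, some $\tilde y$ on the segment between them satisfies
\[
w\le\min_l(G\tilde y)_l<-a.
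\]
Row $k$ of $G+F^k$ is at most $w$ everywhere and equals $w$ on $J$. As $\tilde y$ is supported on $J$, we obtain $(G+F^k)\tilde y\ge w\ge v_{G+F^k}$. Hence $\tilde y\in\Phi(G+F^k)$, contradicting~\eqref{eq:a}.

\emph{Step 3: the case $\omega_k=1$.} Here $G'_{kj}=-u\ge w$ on the support of $y$. Thus $y$ is supported on $J$, and Step~2 gives $(Gy)_i\ge-a$ directly.

\emph{Step 4: the case $\omega_k<1$.} Let $\gamma:=\omega_k/(1-\omega_k)$. We claim that every column $j$ satisfies
\begin{equation}
\label{eq:col}
D_{ij}+\gamma\,(G'_{kj}+u)\le1-(u-a).
\end{equation}
Averaging~\eqref{eq:col} with weights $y_j$ and using $(G'y)_k+u\ge0$ then proves~\eqref{eq:goal}.

First let $j\notin J$. Choose a column $j'$ with $G_{kj'}=w+1$. It lies in $J$, so Step~2 gives
\[
-u\ge\omega^\top G'e_{j'}\ge\omega_k(w+1)-(1-\omega_k)a-\omega_k .
\]
This rearranges to $\gamma(w+u)\le-(u-a)$. Since $G'_{kj}\le G_{kj}+1<w$ and $D_{ij}\le1$, inequality~\eqref{eq:col} follows.

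Now let $j\in J$, and put $\zeta:=G'_{kj}+u$. There is a row $l$ with
\[
G'_{lj}+u\le-\gamma\max\{\zeta,0\}.
\]
Indeed, if $\zeta\le0$ we take $l=k$. If $\zeta>0$, then $\omega^\top G'e_j\le-u$ gives $\sum_{l\ne k}\omega_l(G'_{lj}+u)\le-\omega_k\zeta$, and the weights on the left sum to $1-\omega_k$. For this row $l$, Step~2 yields
\[
D_{lj}\le-(u-a)-\gamma\max\{\zeta,0\}<0 .
\]
Column $j$ of $D$ has $1$-norm at most one, so $D_{ij}\le1-|D_{lj}|$. This also holds when $i=l$, because $D_{lj}$ is negative. Hence $D_{ij}\le1-(u-a)-\gamma\zeta$, which is~\eqref{eq:col}.
\end{proof}

\begin{remark}
The bound $I^\star-\Delta$ uses only the matrices~\eqref{eq:cands}. A deceiver therefore loses at most one budget by misrepresenting only one of his own actions.
\end{remark}

\begin{remark}
\label{rmk:ties}
An arbitrarily small extra budget removes the reliance on optimistic tie-breaking. Given $y\in\Phi(G')$ and a row $i$, announce $G'':=G'-\zeta1_me_i^\top G$ with $\zeta>0$. Every $y'\in\Phi(G'')$ satisfies
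\[
v_{G'}-\zeta(Gy')_i\ \ge\ v_{G''}\ \ge\ v_{G'}-\zeta(Gy)_i,
\]
and so $(Gy')_i\le(Gy)_i$. The extra budget is at most $\zeta m\max_j|G_{ij}|$.
\end{remark}

\subsection{Quasi-Polynomial Deception Derivation}
\label{sub:qp}

We next enumerate certificates of the victim's rationality. Once a certificate is fixed, the substitution $z^j=y_jDe_j$ from generalized linear programming~\cite{dantzig} makes the problem linear. For a row $i$, a strategy $\hat\omega\in\Delta(m)$, a level $v$, a budget $\Gamma$, and a tolerance $\delta'\ge0$, consider
\begin{subequations}
\label{eq:lp}
\begin{align}
\min_{y\in\Delta(n),\ z^1,\dots,z^n\in\R^m}\quad&(Gy)_i\\
\text{s.t.}\quad&Gy+\textstyle\sum_jz^j\ge v,\\
&\norm{z^j}_1\le\Gamma y_j,\qquad\hat\omega^\top(y_jGe_j+z^j)\le(v+\delta')y_j\quad\forall j,\\
&\hat\omega^\top Ge_j-\Gamma\norm{\hat\omega}_\infty\le v+\delta'\quad\forall j.\label{eq:unused}
\end{align}
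\end{subequations}
Constraint~\eqref{eq:unused} contains no variables. It accounts for the columns that the victim does not play.

\begin{lemma}
\label{lem:lp}
A strategy $y$ is part of a feasible point of~\eqref{eq:lp} if and only if some $D$ satisfies
\begin{equation}
\label{eq:cert}
\norm D_1\le\Gamma,\qquad(G+D)y\ge v,\qquad(G+D)^\top\hat\omega\le v+\delta'.
\end{equation}
Such a $D$ can be read off from the feasible point, and $y\in\Phi^{\delta'}(G+D)$.
\end{lemma}

\begin{proof}
Given $D$, take $z^j=y_jDe_j$. Constraint~\eqref{eq:unused} holds because $\hat\omega^\top De_j\ge-\Gamma\norm{\hat\omega}_\infty$. Conversely, let $\hat\omega_k$ be a largest component of $\hat\omega$. Set $De_j=z^j/y_j$ if $y_j>0$, and $De_j=-\Gamma e_k$ otherwise. Since $z^j=0$ whenever $y_j=0$, this gives~\eqref{eq:cert}. Finally, \eqref{eq:cert} implies $v_{G+D}\le v+\delta'$, so $(G+D)y\ge v_{G+D}-\delta'$.
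\end{proof}

\begin{theorem}
\label{thm:qp}
Let $R:=\max_{ij}G_{ij}-\min_{ij}G_{ij}$, let $0<\delta\le R$ and $0<\eta\le1$, and put
\[
s:=\left\lceil 72R^2\ln(4n)/(\eta\delta)^2\right\rceil .
\]
Each of the following can be computed deterministically by solving at most $m(1+6Rs/\delta)\min\{m^s,(s+1)^m\}$ LPs of the form~\eqref{eq:lp}.
\begin{enumerate}[(i)]
\item For every game, with $\eta=1$: a deception $D\in\cD$ and a response $y\in\Phi^\delta(G+D)$ with $I(y)\ge I^\star$.
\item For every game with $I^\star\ge(1+\eta)\Delta$: a matrix $D$ with $\norm D_1\le\Delta+\delta$ and an exactly rational response $y\in\Phi(G+D)$ with $I(y)\ge I^\star$.
\end{enumerate}
As $\delta\to0$, every accumulation point of the pairs in (i) is globally optimal for~\eqref{eq:blp}.
\end{theorem}

\begin{proof}
Suppose first that $\Delta\ge R$. Choose a smallest entry $G_{ij}$ and replace all of row $i$ by that number. Every $y$ is then a security policy, and $y=e_j$ is exactly optimal. Assume from now on that $\Delta<R$. All entries of all admissible games then lie in the interval $[\min G_{ij}-\Delta,\max G_{ij}+\Delta]$, whose length is at most $3R$.

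We solve~\eqref{eq:lp} for every row $i$, every $\hat\omega\in\Delta(m)$ with components in $\frac1s\mathbb Z$, and every $v$ in a grid of spacing $\delta/(2s)$ that starts at the left end of this interval. We use $(\Gamma,\delta')=(\Delta,\delta)$ for (i) and $(\Gamma,\delta')=(\Delta+\delta,0)$ for (ii), and return the best solution. The number of LPs is as stated. Let $(D^\star,y^\star)$ be optimal for~\eqref{eq:blp}. By Lemma~\ref{lem:lp}, it remains to show that $y^\star$ satisfies~\eqref{eq:cert} for some enumerated $\hat\omega$ and $v$.

Write $G':=G+D^\star$, let $\omega$ be a row security policy of $G'$, and take a grid point $v$ with $0\le v_{G'}-v\le\delta/(2s)$. Let $\hat\omega$ be the empirical distribution of $s$ independent samples from $\omega$, and set $\xi:=G'^\top(\hat\omega-\omega)$. By Hoeffding's inequality,
\[
\Pr\left[\norm\xi_\infty>\eta\delta/4\right]\le2n\exp\left(-\frac{s\eta^2\delta^2}{72R^2}\right)\le\frac12 .
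\]
Any sample with $\norm\xi_\infty\le\delta/4$ has $G'^\top\hat\omega\le v_{G'}+\delta/4\le v+\delta$. This proves (i).

For (ii), Lemma~\ref{lem:heavy} provides a row $k$ with $\omega_k\ge\eta$. The probability that $\hat\omega_k<\eta/2$ is at most $\exp(-s\eta^2/2)\le1/4$. Hence some sample has both $\norm\xi_\infty\le\eta\delta/4$ and $\hat\omega_k\ge\eta/2$. Let $\chi$ be the indicator vector of its support, and define
\[
G'':=G'-\frac{1}{\hat\omega_k}e_k\xi^\top-(v_{G'}-v)\,\chi1_n^\top .
\]
The support has at most $s$ elements, so $\norm{G''-G'}_1\le\delta/2+\delta/2=\delta$. Both $\omega$ and $\hat\omega$ are supported on rows where $G'y^\star$ equals $v_{G'}$, so $\xi^\top y^\star=0$. Consequently,
\[
G''y^\star=G'y^\star-(v_{G'}-v)\chi\ge v,\qquad G''^\top\hat\omega=G'^\top\omega-(v_{G'}-v)1_n\le v .
\]
Thus $D=G''-G$ satisfies~\eqref{eq:cert}, proving (ii).

Finally, $v_{G+D}$ and $I(y)$ are continuous. An accumulation point in (i) is therefore feasible and has improvement at least $I^\star$.
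\end{proof}

\begin{remark}
With $N:=m+n$ and with $R/\delta$ and $\eta$ fixed, Theorem~\ref{thm:qp} uses $N^{O(\log N)}$ LPs. With $m$ fixed, the number of LPs is polynomial in $\log n$, $R/\delta$, and $1/\eta$. The relaxation in (i) is the one made by the binary search of~\cite{gv}, whose output at tolerance $\delta$ is also only guaranteed to lie in $\Phi^\delta(G+D)$.
\end{remark}

\subsection{Lower Bound Derivation}
\label{sub:hard}

A \emph{Label Cover} instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, alphabets $\Sigma_U$ and $\Sigma_V$, and a constraint on the two labels at the ends of each edge. Its \emph{value} is the largest fraction of edges satisfied by one labeling. We use the following known result.

\begin{proposition}[{\cite[Theorem 11]{mr}}; see also {\cite[Theorem 2.2]{rubcom}}]
\label{prop:mr}
For every fixed $\theta>0$, a 3SAT formula of size $\ell$ can be reduced in polynomial time to a Label Cover instance with $\ell^{1+o(1)}$ vertices, whose degrees and alphabet sizes are bounded in terms of $\theta$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\theta$.
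\end{proposition}

We use ETH through its consequence that 3SAT cannot be decided in time $2^{O(\ell^{c})}$ for any $c<1$~\cite{ipz}.

Fix rational constants $h,\varepsilon\in(0,1]$ and $\kappa\ge1$, and set
\[
\Delta:=1,\qquad\theta:=\frac{\varepsilon h}{40\kappa},\qquad K:=\lceil1/h\rceil .
\]
Choose a rational $\pi\in\Delta(K)$ with $\pi_1=h=\norm\pi_\infty$. We build a game from a Label Cover instance, partitions $\cA$ of $U$ and $\cB$ of $V$, and finite sets $W_q\subset\R^q$ whose convex hulls contain $[-1,1]^q$. The partitions and the sets $W_q$ are chosen in the proof of Theorem~\ref{thm:hard}.

The victim's strategy will encode a random labeling of $V$. One \emph{target} row will be very profitable for the deceiver if he can steer her to a satisfying labeling. Every other row will be duplicated, so that he cannot raise all of its copies appreciably.

\emph{Label columns.} There is a column $(B,\beta)$ for every $B\in\cB$ and $\beta\in\Sigma_V^B\cup\{\bot\}$. The symbol $\bot$ violates every edge in the set $E_B$ of edges meeting $B$. For $A\in\cA$ and $\alpha\in\Sigma_U^A$, define a vector on these columns by
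\[
c_{A,\alpha}(B,\beta):=\frac{|\cA|}{|E_B|}\cdot\#\{\text{edges between $A$ and $B$ violated by }(\alpha,\beta)\}.
\]
Let $\rho$ be the largest of these entries. For a nonnegative vector $p$ on the label columns, put
\[
\psi_A(p):=\min_\alpha c_{A,\alpha}^\top p,\qquad\psi(p):=\frac1{|\cA|}\sum_{A\in\cA}\psi_A(p).
\]
Call $p$ \emph{balanced} if $\sum_\beta p_{B,\beta}=w_B:=(1-\theta)|E_B|/|E|$ for every $B$.

\begin{lemma}
\label{lem:psi}
The function $\psi$ has the following properties.
\begin{enumerate}[(a)]
\item $0\le\psi(p)\le\norm p_1$, and $\psi(p)=\norm p_1$ if $p$ is supported on the columns $(B,\bot)$.
\item Suppose that a labeling satisfies all edges. Call $(B,\beta)$ \emph{incorrect} if $\beta$ is not its restriction to $B$. Then $\psi(p)\le\lambda(p)$, where $\lambda(p)$ is the mass of $p$ on incorrect columns.
\item If the instance has value at most $\theta$ and $p$ is balanced, then $\psi(p)\ge(1-\theta)^2$.
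\end{enumerate}
\end{lemma}

\begin{proof}
A choice of one $\alpha$ for each $A$ is a labeling of $U$. Hence $\psi(p)$ is the minimum, over labelings of $U$, of
\[
\sum_{B,\beta}p_{B,\beta}\cdot(\text{fraction of $E_B$ violated by that labeling and }\beta).
\]
This gives (a) and (b). For (c), label each $B$ by $\beta$ with probability $p_{B,\beta}/w_B$. The sum equals $1-\theta$ times the expected fraction of $E$ that is violated, and this fraction is always at least $1-\theta$.
\end{proof}

\emph{Auxiliary columns.} There is one further column for each $z\in W_{|\cA|+K}$. For a victim strategy $y$, let $p(y)$ be its restriction to the label columns. With $\Lambda:=\rho+2\kappa+1$, define
\[
(\tau(y),u(y)):=\frac\Lambda\theta\sum_zy_z\,z\ \in\R^{\cA}\times\R^K,\qquad t(y):=\frac1{|\cA|}\sum_A\tau_A(y).
\]
Let $b(y)\in\R^{|\cB|+1}$ have components $b_B=\sum_\beta y_{B,\beta}-w_B$ and a last component $\sum_zy_z-\theta$.

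\emph{Rows.} An affine function of $y$ on the simplex determines a row, whose entries are its values at the vertices. The game $G$ has the following rows:
\begin{itemize}
\item one \emph{target} row, $8\kappa\,t(y)-1$;
\item the \emph{share} rows $u_r(y)$ for $r=1,\dots,K$;
\item a \emph{penalty} row $3\kappa+6\kappa\theta^{-2}g(y)$ for each function $g$ in the list
\begin{equation}
\label{eq:g}
c_{A,\alpha}^\top p(y)-\tau_A(y),\qquad(1-\theta)h\,t(y)-\pi^\top u(y),\qquad-\varphi^\top b(y),
\end{equation}
where $A\in\cA$, $\alpha\in\Sigma_U^A$, and $\varphi\in W_{|\cB|+1}$.
\end{itemize}
Each share row and each penalty row appears in $\lceil\kappa/\theta\rceil$ identical copies. We omit the argument $y$ when it is clear.

\begin{lemma}
\label{lem:game}
The game $G$ has the following properties.
\begin{enumerate}[(a)]
\item Let $p$ be balanced, and let $u\in\R^K$ satisfy $\norm u_\infty\le2\kappa+1$ and $\pi^\top u\le(1-\theta)h\psi(p)$. There is a strategy $y[p,u]$ with these values of $p$ and $u$, with $t=\psi(p)$, and with auxiliary mass $\theta$, at which every penalty row pays at least $3\kappa$.
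\item If $\norm D_1\le\kappa$ and $y\in\Phi^\theta(G+D)$, then
\begin{equation}
\label{eq:near}
t\le\psi(p)+\theta^2,\qquad\pi^\top u\le(1-\theta)ht+\theta^2,\qquad\norm b_1\le\theta^2 .
\end{equation}
\item $h-2\theta\le v_G\le h+\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\tau_A=\psi_A(p)\in[0,\rho]$. The vector $(\tau,u)/\Lambda$ lies in the cube $[-1,1]^{|\cA|+K}$, so it is a convex combination of points of $W_{|\cA|+K}$. Distribute mass $\theta$ over the auxiliary columns with these weights. Then $b=0$, and all functions in~\eqref{eq:g} are nonnegative.

Apply (a) to the balanced vector supported on $\bot$ and to $u=(1-\theta)^2h\,1_K$. Here $t=1-\theta$, and every row pays at least $(1-\theta)^2h$. This proves the lower bound in (c) and shows that $v_G\ge0$.

In (b), we therefore have $Gy\ge v_{G+D}-\theta-\kappa\ge-2\kappa-\theta\ge-3\kappa$. The penalty rows give $g(y)\ge-\theta^2$ for each $g$ in~\eqref{eq:g}. This yields~\eqref{eq:near}, since $\max_\varphi\varphi^\top b\ge\norm b_1$.

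Finally, apply (b) with $D=0$ and $y\in\Phi(G)$. The share rows give $v_G\le\pi^\top u\le(1-\theta)h(1+\theta^2)+\theta^2\le h+\theta$.
\end{proof}

We now treat the two cases of Proposition~\ref{prop:mr}.

\begin{lemma}
\label{lem:yes}
If the instance has value $1$, there is a $D$ with $\norm D_1=1$ such that the target row pays at most $v_G-(1+h-\varepsilon)$ in $G$ against every $y\in\Phi(G+D)$.
\end{lemma}

\begin{proof}
Fix a satisfying labeling. In each incorrect label column, let $D$ subtract $1$ from the first copy of share row $1$. In every other column, including the auxiliary ones, let $D$ add $1$ to the target row.

Let $p^\circ$ be the balanced vector supported on the correct columns, so that $\psi(p^\circ)=0$. Every row of $G+D$ is nonnegative at $y[p^\circ,0]$. Hence $v_{G+D}\ge0$.

Any $y\in\Phi(G+D)$ thus has $u\ge0$ and $u_1\ge\lambda(p)$. By~\eqref{eq:near} and Lemma~\ref{lem:psi}(b),
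\[
ht\le h\lambda(p)+\theta^2\le\pi^\top u+\theta^2\le(1-\theta)ht+2\theta^2 .
\]
It follows that $t\le2\theta/h$, so the target row of $G$ pays at most $16\kappa\theta/h-1=2\varepsilon/5-1$. The claim follows from $v_G\ge h-2\theta$ and $2\theta\le\varepsilon/20$.
\end{proof}

\begin{lemma}
\label{lem:no}
If the instance has value at most $\theta$, then $I(y)\le\kappa h+\varepsilon$ whenever $\norm D_1\le\kappa$ and $y\in\Phi^\theta(G+D)$.
\end{lemma}

\begin{proof}
Let $p,u,t,b$ be the quantities associated with $y$. Let $\sigma_r$ be the smallest component of $Dy$ among the copies of share row $r$. Then $\norm\sigma_1\le\norm{Dy}_1\le\kappa$, and so $|\pi^\top\sigma|\le\kappa h$.

We first bound $v_{G+D}$ from below. By adding or removing mass within each block, choose a balanced $p'$ with $\norm{p'-p}_1=\sum_B|b_B|$. Set
\[
t':=\psi(p'),\qquad\nu:=(1-\theta)ht'+\pi^\top\sigma,\qquad u':=\nu1_K-\sigma .
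\]
Lemma~\ref{lem:psi} gives $(1-\theta)^2\le t'\le1$. Hence $|\nu|\le\kappa+1\le2\kappa$, $\norm{u'}_\infty\le2\kappa+1$, and $\pi^\top u'=(1-\theta)ht'$. Lemma~\ref{lem:game}(a) therefore provides $y':=y[p',u']$, and
\[
\norm{y'-y}_1\le\norm b_1+2\theta\le3\theta .
\]
In $G+D$ at $y'$, each copy of share row $r$ pays at least $u'_r+\sigma_r-3\kappa\theta=\nu-3\kappa\theta$. Each penalty row pays at least $2\kappa$, and the target row pays at least $8\kappa(1-\theta)^2-1-\kappa\ge2\kappa$. Consequently,
\begin{equation}
\label{eq:nu}
v_{G+D}\ \ge\ \nu-3\kappa\theta\ \ge\ (1-\theta)^3h-\kappa h-3\kappa\theta\ \ge\ h-\kappa h-6\kappa\theta .
\end{equation}

Next we bound the true payoffs at $y$. Every share or penalty row has a copy on which $Dy$ is at most $\theta$, because it has $\lceil\kappa/\theta\rceil$ copies. All copies agree in $G$, so each pays at least
\[
v_{G+D}-2\theta\ge h-\kappa h-8\kappa\theta .
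\]
For the target row, note that $u+\sigma\ge v_{G+D}-\theta$. Averaging with weights $\pi$ and using~\eqref{eq:near} and~\eqref{eq:nu} gives
\[
\nu-3\kappa\theta-\theta\le(1-\theta)ht+\theta^2+\pi^\top\sigma .
\]
Thus $(1-\theta)h(t'-t)\le5\kappa\theta\le h/8$, and so $t\ge t'-1/4\ge1/2$. The target row of $G$ then pays at least $4\kappa-1>h$.

Every row of $G$ therefore pays at least $h-\kappa h-8\kappa\theta$. Since $v_G\le h+\theta$, we conclude that $I(y)\le\kappa h+9\kappa\theta\le\kappa h+\varepsilon$.
\end{proof}

\begin{theorem}
\label{thm:hard}
Fix rational $h,\varepsilon\in(0,1]$ and $\kappa\ge1$, and let $\theta=\varepsilon h/(40\kappa)$. Given $G$ and $\Delta$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(Y)] Some $D\in\cD$ has $I(y)\ge(1+h-\varepsilon)\Delta$ for every $y\in\Phi(G+D)$.
\item[(N)] Every $D$ with $\norm D_1\le\kappa\Delta$ has $I(y)\le(\kappa h+\varepsilon)\Delta$ for every $y\in\Phi^{\theta\Delta}(G+D)$.
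\end{itemize}
Moreover, there is a constant $C=C(h,\varepsilon,\kappa)$ with the following property. Under ETH, for every $\gamma\in(0,1)$, no algorithm distinguishes the two cases in time $N^{O((\log N)^{1-\gamma})}$ times a polynomial in the input length, where $N=m+n$, even when all $|G_{ij}|\le C\Delta$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:mr} with this $\theta$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, satisfiable formulas lead to (Y) and unsatisfiable formulas lead to (N), for any partitions and any sets $W_q$. It remains to choose them.

For NP-hardness, partition $U$ and $V$ into singletons and take $W_q=\{\pm qe_1,\dots,\pm qe_q\}$. The game then has polynomial size and can be constructed in polynomial time.

For the second claim, take $W_q=\{-1,1\}^q$. Let $d$ bound the degrees, and put $M:=\lceil\sqrt{|V|}\rceil$. Let $\cB$ split $V$ into at most $M$ blocks with sizes in $[M,2M)$. Say that two vertices of $U$ \emph{conflict} if they have neighbors in a common block. Each vertex has fewer than $2d^2M$ conflicts, so greedy coloring gives a partition $\cA$ into at most $2d^2M$ conflict-free classes.

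At most one vertex of a class $A$ is adjacent to a given block $B$. Hence $|A|\le|\cB|\le M$, and at most $d$ edges join $A$ to $B$. Since $|E_B|\ge M$, we obtain $\rho\le2d^3$. At a pure strategy, the components of $\tau$ and $u$ are at most $\Lambda/\theta$ in absolute value, and $|\varphi^\top b|\le2$. All entries of $G$ are therefore bounded by a constant.

This game has $N\le2^{O(M)}$ and can be constructed in time $2^{O(M)}$, where $M\le\ell^{1/2+o(1)}$. An algorithm with the stated running time would decide 3SAT in time $2^{O(M^{2-\gamma})}\le2^{\ell^{1-\gamma/2+o(1)}}$, contradicting ETH.
\end{proof}

\begin{corollary}
\label{cor:hard}
Fix $\varepsilon_0>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does any of the following.
\begin{enumerate}[(a)]
\item For a fixed $c\in(0,2)$, return a feasible point with improvement at least $(\max\{c-1,0\}+\varepsilon_0)\Delta$ whenever $I^\star\ge c\Delta$.
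\item Always return a feasible point with improvement at least $I^\star-(1-\varepsilon_0)\Delta$.
\item For a fixed $\kappa\ge1$, always return $D$ and $y\in\Phi(G+D)$ with $\norm D_1\le\kappa\Delta$ and $I(y)\ge\varepsilon_0I^\star$.
\end{enumerate}
Under ETH, neither task in Theorem~\ref{thm:qp} can be performed in time $N^{O((\log N)^{1-\gamma})}$ times a polynomial in the input length, for any $\gamma\in(0,1)$. This holds even when $R/\delta$ is bounded by a suitable absolute constant and, in task (ii), $\eta=3/8$.
\end{corollary}

\begin{proof}
The constraints on an output and its improvement can be checked in polynomial time. It therefore suffices to choose parameters for which the promised improvement in case (Y) exceeds the bound in case (N).

For (a), let $c_+:=\max\{c-1,0\}$ and $\kappa=1$. Choose $h$ with $c_+<h<\min\{1,c_+ +\varepsilon_0\}$, and then $\varepsilon$ with $1+h-\varepsilon\ge c$ and $h+\varepsilon<c_+ +\varepsilon_0$. Part (b) follows from (a) with $c=1$. For (c), round $\kappa$ up to an integer and choose $h=\varepsilon$ with $(\kappa+1)h<\varepsilon_0$.

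For the last claim, take $(h,\varepsilon,\kappa)=(1/2,1/8,2)$ and $\delta=\theta\Delta$. Case (Y) gives $I^\star\ge11\Delta/8$. In case (N), any output satisfying the constraints of either task has improvement at most $9\Delta/8$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:poly} guarantees $\max\{c-1,0\}\Delta$ whenever $I^\star\ge c\Delta$, so it matches Corollary~\ref{cor:hard}(a) for every $c\in(0,2)$. The lower bounds do not depend on tie-breaking, because Lemma~\ref{lem:yes} uses one deceiver action against all rational responses. By~\cite[Theorem 1]{gv}, a victim who guards against the worst admissible deception also plays $\Phi(G+D)$, so the results on~\eqref{eq:blp} apply to her as well.
\end{remark}

\section{Examples}
\label{sec:ex}

Two games that can be solved by hand show the roles of the candidates in Algorithm~\ref{alg:poly}.

First let $G=[\,0\ \ {-g}\,]$ with $0<g\le2\Delta$. Here $v_G=0$ and $v^\star=\Delta$. At tolerance $\delta$, the binary search of~\cite{gv} returns a point with $Gy+d\ge\Delta-\delta$, so its improvement is at most $\delta$. Lowering the row gives no improvement. Flattening announces $[\,-\Delta\ \ {-\Delta}\,]$, makes the second column a rational response, and attains $I^\star=g$. With $g=2\Delta$, the limiting error of the binary search is $2\Delta$, the largest that Lemma~\ref{lem:heavy} allows.

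Next let $G=\operatorname{diag}(3,3,3)$ and $\Delta=1$, so that $v_G=1$. Lowering the first row induces $y=(5/9,2/9,2/9)$, with improvement $1/3$. Flattening it induces $y=(1/5,2/5,2/5)$, with improvement $2/5$. The candidate $D^0=e_11_3^\top$ induces $y=(1/9,4/9,4/9)$, with improvement $2/3$. Thus $D^0$ can be the best candidate on a particular game, although the bound $I^\star-\Delta$ does not need it.

\section{Conclusion}
\label{sec:con}

Under optimistic tie-breaking, Honey-X deception can be solved to within one deception budget in polynomial time, and no smaller constant multiple of the budget is achievable unless $\mathrm P=\mathrm{NP}$. With a rationality tolerance equal to a fixed fraction of the payoff range, the optimal outcome can be reached in quasi-polynomial time. For small fractions, ETH makes nearly this much time necessary.

We have not determined the best dependence of the exponent in Theorem~\ref{thm:qp} on $R/\delta$. It is also open whether a short list of candidate deceptions gives a similar guarantee in the quantum model of~\cite{reppas}.

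\begin{thebibliography}{99}
\bibitem{gv} B.~T. Gould and K.~G. Vamvoudakis, ``A novel framework for Honey-X deception in zero-sum games,'' arXiv:2509.20329, 2025.
\bibitem{reppas} E.~Reppas, A.~Wadi, B.~Gould, and K.~G. Vamvoudakis, ``Quantum deception: Honey-X deception using quantum games,'' arXiv:2510.11848, 2025.
\bibitem{wu} Y.~Wu, J.~McMahan, Y.~Chen, Y.~Chen, X.~Zhu, and Q.~Xie, ``Minimally modifying a Markov game to achieve any Nash equilibrium and value,'' arXiv:2311.00582, 2023.
\bibitem{han} B.~Han, Y.~Wu, S.~Cheng, and X.~Zhu, ``The game changer problem: Controlling equilibria with discrete rewards,'' arXiv:2606.29012, 2026.
\bibitem{shi} Z.~R. Shi, Z.~Tang, L.~Tran-Thanh, R.~Singh, and F.~Fang, ``Designing the game to play: Optimizing payoff structure in security games,'' arXiv:1805.01987, 2018.
\bibitem{brill} M.~Brill, R.~Freeman, and V.~Conitzer, ``Computing possible and necessary equilibrium actions (and bipartisan set winners),'' arXiv:2104.14317, 2021.
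\bibitem{mohammadi} M.~Mohammadi and M.~Gentili, ``The outcome range problem in interval linear programming,'' arXiv:1910.05913, 2019.
\bibitem{boveroux} L.~Boveroux, M.~Carvalho, A.~Lodi, and Q.~Louveaux, ``On the complexity of linear programs with parametric constraint matrices,'' arXiv:2610.20422, 2026.
\bibitem{cheng} Y.~Cheng, H.~Y. Cheung, S.~Dughmi, and S.-H. Teng, ``Signaling in quasipolynomial time,'' arXiv:1410.3033, 2014.
\bibitem{rubsig} A.~Rubinstein, ``Honest signaling in zero-sum games is hard, and lying is even harder,'' in \emph{Proc. ICALP}, 2017.
\bibitem{bhaskar} U.~Bhaskar, Y.~Cheng, Y.~K. Ko, and C.~Swamy, ``Hardness results for signaling in Bayesian zero-sum and network routing games,'' in \emph{Proc. ACM EC}, 2016.
\bibitem{althofer} I.~Alth\"ofer, ``On sparse approximations to randomized strategies and convex combinations,'' \emph{Linear Algebra Appl.}, vol.~199, 1994.
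\bibitem{lmm} R.~J. Lipton, E.~Markakis, and A.~Mehta, ``Playing large games using simple strategies,'' in \emph{Proc. ACM EC}, 2003.
\bibitem{mr} D.~Moshkovitz and R.~Raz, ``Two-query PCP with subconstant error,'' \emph{J. ACM}, vol.~57, no.~5, 2010.
\bibitem{aim} S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz, ``AM with multiple Merlins,'' in \emph{Proc. IEEE CCC}, 2014.
\bibitem{bpr} Y.~Babichenko, C.~H. Papadimitriou, and A.~Rubinstein, ``Can almost everybody be almost happy?'' in \emph{Proc. ITCS}, 2016.
\bibitem{rubcom} A.~Rubinstein, ``Detecting communities is hard and counting them is even harder,'' arXiv:1611.08326, 2016.
\bibitem{dantzig} G.~B. Dantzig, \emph{Linear Programming and Extensions}. Princeton University Press, 1963.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, no.~4, 2001.
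\end{thebibliography}

\end{document}
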